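\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newcommand{\LL}{\mathrm{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{restated}[1]
  {\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\title{Four Edges Suffice: A Short Proof that Two Line Graph
Transformations Break Strong Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strongly regular graphs are standard hard inputs for the Weisfeiler--Leman test,
and passing to the line graph can make them easier to tell apart. Yang and Huang
proved that, for every connected graph other than $C_3$, $C_4$ and $C_5$, at most
two line graph transformations are needed to reach a graph that is not strongly
regular. Their proof has five cases and solves the parameter equation of strongly
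regular graphs for three values of $\mu$. We give a proof of a few lines that
computes no parameters and uses only the definitions. In degree at least three,
four edges of the root graph produce two sets, one strictly inside the other,
which strong regularity would force to have equal size. The same inclusion covers
irregular and disconnected root graphs, as well as all later transformations.
\end{abstract}

\section{Introduction}

The expressive power of graph neural networks is commonly measured against the
Weisfeiler--Leman (WL) tests \citep{morris,xu}. Strongly regular graphs mark a
limit of these methods, since 3-WL cannot separate two such graphs with equal
parameters. One response is to run the test on the line graph $\LL(G)$ in place of
the input graph $G$.

\citet[Theorem 8]{yh} support this response with the following main theorem:
\emph{if $G$ is connected and is not $C_3$, $C_4$ or $C_5$, then one of $G$,
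$\LL(G)$, $\LL(\LL(G))$ is not strongly regular.} Their proof follows the
parameters of the graph through one transformation at a time. This leaves two
questions:
\begin{enumerate}
\item \emph{Can the failure of strong regularity be seen without computing any
parameters?}
\item \emph{How much of the root graph is needed to see it?}
\end{enumerate}

We answer both by going straight to the second line graph. Apart from cycles and
trivial graphs, the failure can be read off from the four edges in
Figure~\ref{fig:four}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[dot/.style={circle,fill,inner sep=1.6pt},
  ring/.style={circle,draw,minimum size=6.5mm,inner sep=0pt}]
\node[dot,label=below:$v$] (v) at (1.4,0) {};
\node[dot,label=below:$u$] (u) at (0,0) {};
\node[dot] (a) at (2.5,0.8) {};
\node[dot] (b) at (2.5,-0.8) {};
\node[dot] (c) at (-1.4,0) {};
\draw (u) -- node[above] {$e$} (v);
\draw (v) -- node[above] {$f$} (a);
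\draw (v) -- node[above] {$g$} (b);
\draw (c) -- node[above] {$h$} (u);
\node at (0.6,-1.4) {$G$};
\draw[->,thick] (3.4,0) -- (4.4,0);
\node[ring] (h) at (5.4,-0.5) {$h$};
\node[ring] (e) at (7,-0.5) {$e$};
\node[ring] (f) at (7,0.9) {$f$};
\node[ring] (g) at (8.6,-0.5) {$g$};
\draw (h) -- (e) -- (f) -- (g) -- (e);
\draw[dashed] (h) -- (f);
\node at (7,-1.4) {$\LL(G)$};
\end{tikzpicture}
\caption{The four edges used in the proof. The dashed pair is not adjacent.
The edges $g$ and $h$ may or may not meet.}
\label{fig:four}
\end{figure}

This note makes two contributions:
\begin{enumerate}
\item It proves the theorem of Yang and Huang in full from one strict inclusion of
sets, with no appeal to earlier results.
\item It uses that inclusion to recover their one-step theorem and their extension
to disconnected graphs, and to list all connected graphs whose second line graph is
strongly regular.
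\end{enumerate}
The proofs are in Appendix~\ref{app:proofs}. The first two together form the whole
proof of the main theorem.

\section{Related works}

\paragraph{Line graphs and WL tests}
\citet{yh} also treat function approximation and CFI graphs. Those results are
independent of their main theorem and are not revisited here. \citet{yang} compares
3-WL on line graphs with 3-WL on their roots, and quotes the main theorem as a
reason to study repeated transformations. \citet{ks} determine which level of WL
equivalence of two graphs guarantees a given level for their line graphs.

\paragraph{Strongly regular line graphs}
It is classical that a connected, non-complete, strongly regular line graph is
$\LL(K_n)$, $\LL(K_{n,n})$ or $C_5$; see \citet{seidel} and \citet{bvm} for the
classification of strongly regular graphs with least eigenvalue $-2$. The statements
below can be deduced from this list, but only by leaving the work to the
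classification. What we offer is the proof. \citet[Theorem 3.8]{basic} uses
eigenvalues to decide when the second line graph of a unitary Cayley graph is
strongly regular.

\paragraph{Common neighbors in line graphs}
The closest earlier argument is that of \citet[Theorem 9.1]{plm}. They note that two
incident edges of a $k$-regular graph have $k-1$ common neighbors in the line graph
if they lie in a triangle, and $k-2$ otherwise. It follows that a connected
edge-regular graph with an edge-regular line graph is triangle-free or complete.
Both counts also occur in \citet{yh}, in different cases of the proof.
\citet{soltes} obtains a related classification of line graphs whose edges all have
the same neighborhood. The idea that a triangle supplies an extra common neighbor is
thus not new. Lemma~\ref{lem:nested} is a local form of it that needs neither a
count nor a regularity assumption. Section~\ref{sec:compare} compares the arguments.

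\section{Line graphs and their properties}

\paragraph{Notations}
Graphs are finite, simple and undirected. An edge is a set of two nodes, and $xy$
stands for $\{x,y\}$. Two edges \emph{meet} if they intersect, so every edge meets
itself. The \emph{closed neighborhood} $N[x]$ consists of the node $x$ and its
neighbors. The path, cycle and complete graph on $n$ nodes are $P_n$, $C_n$ and
$K_n$, and the star with $n$ leaves is $K_{1,n}$.

\paragraph{Line graph}
The nodes of $\LL(H)$ are the edges of the \emph{root graph} $H$, and two distinct
ones are adjacent when they meet. In $\LL(H)$, therefore, $N[xy]$ is the set of
edges of $H$ that meet $xy$. We write $\LL^{(m)}$ for $m$ applications of $\LL$.

\paragraph{Nested neighborhoods}
In a strongly regular graph (Appendix~\ref{app:regular}), all adjacent pairs $x,y$
have the same number $\lambda$ of common neighbors. The sets $N[x]\cap N[y]$ for
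these pairs all have size $\lambda+2$, so none strictly contains another. In a line
graph, such a containment is easy to produce.

\begin{lemma}\label{lem:nested}
Let $f,g,h$ be distinct neighbors of a node $e$ in a graph $H$. If $f$ is adjacent
to $g$ but not to $h$, then $\LL(H)$ is not strongly regular.
\end{lemma}

The containment in question is $N[ef]\cap N[eh]\subsetneq N[ef]\cap N[eg]$.

\section{Theoretical Framework}

Each result in this section applies Lemma~\ref{lem:nested} to a suitable graph $H$:
\begin{enumerate}
\item Taking $H=\LL(G)$ gives the main theorem, and taking $H=G$ gives the one-step
theorem. (Theorem~\ref{thm:main}, Corollary~\ref{cor:one})
\item The four edges can be found without assuming that $G$ is regular.
(Corollary~\ref{cor:irregular})
\item They can also be found without assuming that $G$ is connected.
(Corollary~\ref{cor:disconnected})
\end{enumerate}

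\subsection{Strongly regular graphs}

We state the main theorem in a form that says where strong regularity fails.

\begin{theorem}\label{thm:main}
Let $G$ be a connected graph other than $C_3$, $C_4$ and $C_5$. Then $G$ is not
regular or $\LL^{(2)}(G)$ is not strongly regular. In particular, one of $G$,
$\LL(G)$, $\LL^{(2)}(G)$ is not strongly regular.
\end{theorem}

In degree at least three, the proof takes three edges $e,f,g$ at one node and an
edge $h$ at the other end of $e$ that misses $f$. It makes no difference whether $G$
is complete, whether it has triangles, or whether $\LL(G)$ is strongly regular.

The original proof rests on the next statement \citep[Theorem 7]{yh}. We do not need
it, but it follows at once from the same lemma.

\begin{corollary}\label{cor:one}
If $G$ is connected, strongly regular and not complete, and has a triangle, then
$\LL(G)$ is not strongly regular.
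\end{corollary}

\subsection{Extension on irregular graphs}

Among connected graphs, only paths, cycles and stars lack the four edges. Moreover,
if a graph has them, so does its line graph.

\begin{corollary}\label{cor:irregular}
Let $G$ be a connected graph.
\begin{enumerate}
\item[(a)] If $G$ is not a path, a cycle or a star, then $\LL^{(m)}(G)$ is not
strongly regular for any $m\ge2$.
\item[(b)] $\LL^{(2)}(G)$ is strongly regular if and only if $G$ is $C_3$, $C_4$,
$C_5$, $P_4$, or $K_{1,n}$ with $n\ge2$.
\end{enumerate}
\end{corollary}

\subsection{Extension on disconnected graphs}

Theorem~\ref{thm:main} uses connectivity only to list the graphs of degree at most
two. Dropping it gives the extension in \citet[Corollary 10]{yh}.

\begin{corollary}\label{cor:disconnected}
Let $G$ be a graph other than $C_4$, $C_5$ and the disjoint unions of one or more
triangles. Then $G$ is not regular or $\LL^{(2)}(G)$ is not strongly regular.
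\end{corollary}

\section{Example and Comparison}\label{sec:compare}

\paragraph{Two transformations can be necessary}
Both $K_4$ and its line graph, the octahedron, are strongly regular. On the nodes
$1,2,3,4$, take $e=12$, $f=13$, $g=14$ and $h=24$. In $\LL^{(2)}(K_4)$, the set
$N[ef]\cap N[eh]$ consists of the four edges of the octahedron at $e$. The set
$N[ef]\cap N[eg]$ consists of these four and $fg$.

\paragraph{The original proof}
\citet{yh} first prove Corollary~\ref{cor:one}. They compute the order, degree and
$\lambda$ of $\LL(G)$, restrict its $\mu$ to $\{2,3,4\}$, and solve
$(v-k-1)\mu=k(k-\lambda-1)$ for each value. They then split into five cases. Three
of these treat degree at least three, and they require further parameters of line
graphs of triangle-free and complete graphs. Here one inclusion replaces the
auxiliary theorem and those three cases. The check in degree at most two is the same
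as theirs.

\paragraph{The route through edge-regularity}
A shorter route than the original is to apply the theorem of \citet{plm} to
$\LL(G)$, although they do not consider repeated transformations. Written out, it
counts the common neighbors of every adjacent pair in $\LL^{(2)}(G)$ and uses the
regularity of $\LL(G)$ to compare the counts. It then uses connectivity to conclude
that $\LL(G)$ is triangle-free or complete. Finally it exhibits a triangle and a
non-adjacent pair in $\LL(G)$. Our proof chooses the triangle and the non-adjacent
pair along the same edge $ef$. The two sets are then nested, which removes the
count, the regularity and connectivity of $\LL(G)$, and the global dichotomy.

\section{Conclusions}

The loss of strong regularity under two line graph transformations is a local
effect. Three edges at a node and a suitable fourth edge force it, whatever the rest
of the graph looks like. This gives the theorem of Yang and Huang and its extensions
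directly from the definitions. The argument does not address which pairs of
transformed graphs a WL test can distinguish.

\appendix

\section{Details on regular graphs}\label{app:regular}

A graph is \emph{$k$-regular} if all its nodes have degree $k$. A regular graph with
at least one node is \emph{edge-regular} if all adjacent pairs have the same number
$\lambda\ge0$ of common neighbors. It is \emph{strongly regular} if, in addition,
all pairs of distinct non-adjacent nodes have the same number $\mu\ge0$ of common
neighbors.

Complete graphs, including $K_1$, are thus strongly regular, and the graph with no
nodes is not. These are the conventions used in the proof of \citet{yh}.
Theorem~\ref{thm:main} remains true under any narrower definition, since it only
denies strong regularity. As in their proof, ``at most two transformations'' allows
zero. This is necessary, because every iterated line graph of $K_{1,3}$ is $C_3$.

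\section{Proofs}\label{app:proofs}

\subsection{The main theorem}

\begin{restated}{Lemma~\ref{lem:nested}}
Let $f,g,h$ be distinct neighbors of a node $e$ in a graph $H$. If $f$ is adjacent
to $g$ but not to $h$, then $\LL(H)$ is not strongly regular.
\end{restated}

\begin{proof}
Since $fh$ is not an edge, every edge of $H$ that meets both $ef$ and $eh$ contains
$e$, and so meets $eg$. The edge $fg$ meets $ef$ and $eg$ but not $eh$. Hence, in
$\LL(H)$,
\[
N[ef]\cap N[eh]\ \subsetneq\ N[ef]\cap N[eg].
\]
As $ef$ is adjacent to both $eh$ and $eg$, strong regularity would give both sides
size $\lambda+2$.
\end{proof}

\begin{restated}{Theorem~\ref{thm:main}}
Let $G$ be a connected graph other than $C_3$, $C_4$ and $C_5$. Then $G$ is not
regular or $\LL^{(2)}(G)$ is not strongly regular. In particular, one of $G$,
$\LL(G)$, $\LL^{(2)}(G)$ is not strongly regular.
\end{restated}

\begin{proof}
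Suppose that $G$ is $k$-regular. If $k\ge3$, take three edges $e=uv$, $f$, $g$ at a
node $v$. Since $u\notin f$, at most two edges at $u$ meet $f$, so some edge $h$ at
$u$ misses $f$. Then $e,f,g,h$ are distinct, $e$ meets the other three, and $f$
meets $g$ but not $h$. Apply Lemma~\ref{lem:nested} to $H=\LL(G)$.

If $k\le1$, then $\LL^{(2)}(G)$ has no nodes. If $k=2$, then
$\LL^{(2)}(G)\cong G\cong C_n$ with $n\ge6$, where nodes at distance two have a
common neighbor and nodes at distance three have none.
\end{proof}

\subsection{The corollaries}

\begin{restated}{Corollary~\ref{cor:one}}
If $G$ is connected, strongly regular and not complete, and has a triangle, then
$\LL(G)$ is not strongly regular.
\end{restated}

\begin{proof}
Being connected and not complete, $G$ has nodes $f,h$ at distance two. Let $e$ be a
common neighbor. Since $G$ has a triangle, $\lambda\ge1$, so $e$ and $f$ have a
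common neighbor $g$. We have $g\ne h$, as $h$ is not adjacent to $f$. Apply
Lemma~\ref{lem:nested} to $H=G$.
\end{proof}

\begin{restated}{Corollary~\ref{cor:irregular}}
Let $G$ be a connected graph.
(a) If $G$ is not a path, a cycle or a star, then $\LL^{(m)}(G)$ is not strongly
regular for any $m\ge2$.
(b) $\LL^{(2)}(G)$ is strongly regular if and only if $G$ is $C_3$, $C_4$, $C_5$,
$P_4$, or $K_{1,n}$ with $n\ge2$.
\end{restated}

\begin{proof}
(a) Since $G$ is not a path or a cycle, it has a node $v$ of degree at least three.
Since $G$ is connected and not a star, some neighbor $u$ of $v$ has a neighbor
$w\ne v$. Choose a neighbor $a\notin\{u,w\}$ of $v$. Put $e=uv$, $f=va$ and $h=uw$,
and let $g$ be a third edge at $v$. Then $h$ misses $f$, and
Lemma~\ref{lem:nested} with $H=\LL(G)$ settles $m=2$. The graph $\LL(G)$ is
connected and contains the triangle $e,f,g$ and a fourth node $h$. So it is again
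not a path, a cycle or a star, and induction gives every $m\ge2$.

(b) By (a), only paths, cycles and stars remain. The graph $\LL^{(2)}(P_n)$ has no
nodes for $n\le2$ and is $P_{n-2}$ otherwise, so it is strongly regular exactly for
$P_3=K_{1,2}$ and $P_4$. The graph $\LL^{(2)}(C_n)\cong C_n$ is strongly regular
exactly for $n\le5$. For $n\ge2$, the graph $\LL^{(2)}(K_{1,n})\cong\LL(K_n)$ is
strongly regular: its degree is $2(n-2)$, two incident edges of $K_n$ have $n-2$
common neighbors, and two disjoint edges have four.
\end{proof}

\begin{restated}{Corollary~\ref{cor:disconnected}}
Let $G$ be a graph other than $C_4$, $C_5$ and the disjoint unions of one or more
triangles. Then $G$ is not regular or $\LL^{(2)}(G)$ is not strongly regular.
\end{restated}

\begin{proof}
Suppose that $G$ is $k$-regular. The proof of Theorem~\ref{thm:main} applies
unchanged unless $k=2$ and $G$ is disconnected. In that case $\LL^{(2)}(G)\cong G$
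is a disjoint union of at least two cycles, one of which has length at least four.
That cycle has two non-adjacent nodes with a common neighbor, while nodes in
different cycles have none.
\end{proof}

\end{document}
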